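# Learning to Reason From Failed Reasoning: A Sharp Threshold at Depth √n for Outcome-Based RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Ran-Milo et al. showed that a single-layer Transformer rewarded only for its final answer learns to traverse a chain, provided that its training data contains simple examples. On chains, a rollout that makes a large mistake is worth exactly a coin flip. We ask what such rollouts teach when the graph can branch. We keep the Transformer, the reward and the training algorithm, replace the two random chains by two uniformly random rooted trees on $n$ vertices each, and train only on examples of depth $k$. We prove a sharp transition at $k=\sqrt n$, with a window of at most polylogarithmic width. Below it, policy gradient learns to traverse in polynomial time without any simple example. The same depth requires time $e^{\Omega(k)}$ on chains, and also on trees if the verifier rejects invalid reasoning. Above the threshold, up to depths linear in $n$, policy gradient *unlearns* traversal in polynomial time. This can happen even when a constant fraction of the examples are simple.

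## 1 Introduction

Reinforcement learning (RL) on final answers can teach Transformers step-by-step reasoning. Existing analyses of Transformers attribute this to simple examples [1, 2]. A weak model occasionally solves a short problem without error, and reinforcing those rollouts improves a skill that transfers to long problems. On long problems alone, error-free rollouts are exponentially rare and the gradient is exponentially small.

The last inference depends on what the *other* rollouts contribute. In the chain identification task of Ran-Milo, Alexander, Mendel and Cohen [1], a model that errs jumps to an unrelated vertex and continues from there. It may land near a terminal vertex and walk to it correctly, so it often poses itself a simple example and solves it. It learns nothing from this because the two chains have identical shapes, which makes the reward after a long jump exactly $1/2$ in expectation.

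We ask what these rollouts teach when the shapes are random. Replace each chain by a uniformly random rooted tree, and draw the input uniformly subject to the starting vertex having depth $k$. The two trees have equal sizes, and no hint is planted. Nevertheless, the depth of the starting vertex slightly affects the shape of its tree. The expected degrees of the correct root and the wrong root differ by exactly
$$\frac1{k+1}-\frac kn .$$
We show that a discrepancy of this size governs training.

- **For $k<\sqrt n$, failed reasoning teaches correct reasoning.** For example, training only at depth $n^{0.49}$ yields reward $1-\varepsilon$ in time $O(n^{2.49})$, although the base model completes a traversal with probability $e^{-\Theta(n^{0.49})}$.
- **The failed rollouts are indispensable.** If correct answers reached by invalid steps are not rewarded, learning takes time $e^{\Omega(k)}$.
- **For $\sqrt n<k\le c_0n$, the signal is reversed.** Although traversal always earns full reward, policy gradient drives the probability of a correct step below any fixed $\varepsilon$.

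The precise statements exclude a polylogarithmic window around $\sqrt n$.

### 1.1 Paper Organization

Sections 2 and 3 define the model and the task. Section 4 states the results, Section 5 gives their limitations, and Section 6 concludes. Related work is in Appendix A and full proofs are in Appendices B and C.

## 2 Preliminaries

We use the model of [1, Section 5]. Tokens are vertices in $[2n]$ and ordered pairs of vertices, embedded as one-hot vectors. The input lists the edges of a directed graph $G$, followed by a starting vertex $v_0$.

The Transformer has one linear attention layer, with a trained attention matrix $A$ and a fixed value matrix $V$. Edge tokens have values $V_{(u,w),y}=\mathbb 1\{y\in\{u,w\}\}$, and vertex tokens have value zero. When the last token is a vertex $v$, the next token is a vertex $y\ne v$, sampled by a softmax over the logits
$$o_v(y)=\sum_{e\in G}A_{v,e}V_{e,y}.$$
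Generation stops at the first terminal vertex.

Throughout, $\ell=\log n$ and $(m)_d=m(m-1)\cdots(m-d+1)$.

## 3 The Task: Root Identification

The graph consists of two disjoint rooted trees on $n$ vertices each, with edges directed from child to parent. The roots are the terminal vertices. Let $T^+$ be the tree containing $v_0$ and $T^-$ the other tree. The reward is $1$ if generation stops at the root of $T^+$ and $0$ otherwise. Its expectation is denoted by $\mathcal R$.

**Definition 1.** For $k\in[n-1]$, $\mathcal D_k$ is the uniform distribution over all such pairs $(G,v_0)$ in which $v_0$ has depth $k$.

Restricting both trees to be directed paths recovers the task of [1]. A *forward step* moves from a vertex to its parent, and a *traversal* is a rollout consisting only of forward steps.

An input is *tame* if its maximum degree is at most $n^{1/3}$. All chain inputs are tame. At every depth, a sample from $\mathcal D_k$ is tame with probability $1-n^{-\omega(1)}$, by (5) below.

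## 4 Dynamical Analysis

### 4.1 Technical Assumptions

**Assumption 1** (Gradient flow). Training follows $\dot A=\nabla_A\mathcal R$.

**Assumption 2** (Base model). Initially, $A_{v,(u,w)}$ equals $\alpha$ if $v=u$, equals $\beta$ if $v=w$, and equals $\gamma$ otherwise. For a fixed $p_0\in(0,1)$,
$$e^{\alpha}=\frac{2np_0}{1-p_0},\qquad |\beta|\le1,\qquad |\gamma|\le 1/n .$$

On tame inputs, the base model steps forward with probability $p_0+o(1)$ and otherwise errs almost uniformly. For $\gamma>0$, this is an instance of the assumptions of [1].

The data distribution is invariant under relabelling vertices. The flow therefore preserves the three-parameter form, and each parameter moves by the average gradient of the entries it occupies [1, Supporting Lemmas]. In the rescaled time $s=t/(2n(2n-1))$,
$$\frac{d\alpha}{ds}=\partial_\alpha\mathcal R,\qquad \frac{d\beta}{ds}=\partial_\beta\mathcal R,\qquad \frac{d\gamma}{ds}=\frac{\partial_\gamma\mathcal R}{2n-2}.\tag{1}$$

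The quantity that controls the dynamics is
$$\sigma=\frac1k-\frac kn .$$
In the statements below, $\varepsilon\in(0,1)$ is fixed, constants depend only on $p_0$ and $\varepsilon$, and $n$ is sufficiently large.

### 4.2 Below Depth √n Reasoning is Learned Without Simple Examples

**Theorem 1.** *There are constants $K,C$ such that training on $\mathcal D_k$ with $k\ge K$ has the following properties. Each guarantee holds simultaneously at every non-root vertex of every tame input.*

*(a) If $k\le\sqrt n-\log^{10}n$, then at some time $t=O(n^2/\sigma)$ the probability of a forward step is at least $1-\varepsilon$.*

*(b) If $k\le(1-\varepsilon)\sqrt n$, then at some time $t=O(n^2k)$ it is at least $1-C/k$.*

*(c) If $k\to\infty$ and $k=o(\sqrt n)$, then at some time $t=O(n^2k)$ it is at least $1-\varepsilon/k$. In particular, an entire rollout from depth at most $k$ is a traversal with probability at least $1-\varepsilon$.*

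*Proof sketch (full proof in Appendix B).* When $\beta=\gamma=0$, the model moves forward with some probability $z=e^{-1/h}$ and otherwise restarts at a uniform vertex. After a restart, it ends in each tree with probability proportional to that tree's sum $\sum_y z^{\mathrm{depth}(y)}$. It thus compares the sizes of the trees within distance about $h$ of their roots.

Near the roots, the laws of the two trees differ by a perturbation proportional to $\sigma$. We prove that its effect on the reward grows with $h$ at every scale up to a constant multiple of $k$. For $\sigma>0$, each improvement in accuracy therefore exposes a stronger signal. A diffusion limit covers the last stage, in which $h$ overtakes $k$. Finally, $\beta$ and $\gamma$ move too slowly to interfere. ∎

### 4.3 The Signal Comes From Invalid Rollouts

**Proposition 1.** *Train at depth $k$, but either (i) reward only traversals, or (ii) restrict the data to chains. Then, for a constant $c>0$, each of $\alpha,\beta,\gamma$ stays within $1/n$ of its initial value for all $t\le ce^{ck}$.*

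Part (ii) is the argument of [1, Theorem 3] at a general depth. We include it for comparison. Both parts are proved in Appendix C.

### 4.4 Above Depth √n Reasoning is Unlearned

**Theorem 2.** *There are constants $c_0,c_1>0$ with the following property. Suppose*
$$\sqrt n+\log^{10}n\le k\le c_0n .$$
*When training on $\mathcal D_k$, at some time $t=O(n^2/|\sigma|)$ the probability of a forward step is at most $\varepsilon$ at every non-root vertex of every tame input. This remains true if a fraction at most $c_1|\sigma|$ of the data is replaced by any mixture of the distributions $\mathcal D_{k'}$.*

*Proof sketch (full proof in Appendix B).* The expansion used for Theorem 1 applies with $\sigma<0$. The correct tree is now thinner near its root, so accurate walking after a restart favours the wrong root. This loss outweighs the exponentially small gain from complete traversals. ∎

On chains, any constant fraction of simple examples mixed with examples of linear depth leads to learning in time $O(n^2)$ [1, Theorem 2]. On trees, take $k=\lfloor c_0n\rfloor$ and a small constant fraction of depth-one examples. The same depth distribution then leads to unlearning in time $O(n^2)$.

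## 5 Limitations

We retain the linear attention, fixed values, symmetric initialization and exact gradients of [1]. We also require the base model's errors to be almost uniform. The theorems do not cover the polylogarithmic window around $\sqrt n$ or depths above $c_0n$. For $k$ proportional to $\sqrt n$ and below the threshold, we prove per-step error $O(1/k)$, but not $o(1/k)$. Theorem 2 shows that the skill is lost, but does not exclude its recovery at a later time.

## 6 Conclusion

The number of reasoning steps in an example does not by itself determine its value for outcome-based RL. For the same Transformer, deep examples are inert on chains, sufficient for learning on random trees below depth $\sqrt n$, and harmful above that depth. The difference lies in how rollouts are rewarded after they have already gone wrong.

## References

[1] Y. Ran-Milo, Y. Alexander, S. Mendel, N. Cohen. Outcome-based RL provably leads Transformers to reason, but only with the right data. arXiv:2601.15158, 2026.

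[2] Y. Huang, Z. Wen, Y. Chi, Y. Wei, A. Singh, Y. Liang, Y. Chen. On the emergence of implicit curriculum in RLVR learning dynamics. arXiv:2602.14872, 2026.

[3] D. Barzilai, Y. Wolf, R. Basri. When is compositional reasoning learnable from verifiable rewards? arXiv:2602.07992, 2026.

[4] A. Mousavi-Hosseini, M. A. Erdogdu. Post-training with policy gradients: optimality and the base model barrier. arXiv:2603.06957, 2026.

[5] Y. Cheng et al. Mechanistically interpreting the role of sample difficulty in RLVR for LLMs. arXiv:2605.28388, 2026.

[6] Y. He, K. Li, Q. Li, L. Jiang. Solvable yet lost: a sharp theory of learning from binary rewards. arXiv:2612.42525, 2026.

[7] E. Abbe, S. Bengio, A. Lotfi, C. Sandon, O. Saremi. How far can Transformers reason? The globality barrier and inductive scratchpad. NeurIPS, 2024.

[8] E. Malach, S. Shalev-Shwartz. Learning Boolean circuits with neural networks. arXiv:1910.11923, 2019.

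[9] G. Grimmett. Random labelled trees and their branching networks. J. Austral. Math. Soc., 1980.

[10] R. Lyons, R. Pemantle, Y. Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. Ann. Probab., 1995.

[11] S. Karlin, J. McGregor. Direct product branching processes and related Markov chains. PNAS, 1964.

[12] J. W. Moon. *Counting Labelled Trees*. 1970.

[13] C. Z. Wei, J. Winnicki. Some asymptotic results for the branching process with immigration. Stochastic Process. Appl., 1989.

[14] D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, Chapter XI.

## Appendix A: Related Work

**Training dynamics of outcome-based RL.** The model, its symmetry reduction and the long-jump argument are from [1]. Huang et al. [2] show that short problems relay a gradient to longer ones in group composition, while long problems alone give a flat gradient. Mousavi-Hosseini and Erdogdu [4] prove a base-model barrier when only one response is rewarded, as in Proposition 1(i). Theorem 1 uses a single depth, at which the valid response is exponentially unlikely.

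**Rewarded but incorrect reasoning.** The closest work is by Barzilai, Wolf and Basri [3]. They show that partially correct rollouts can make learning efficient or steer it to a suboptimal solution. Their model has separate parameters for each step, and their convergence theorem assumes a uniform advantage for correct steps, which they examine in synthetic examples. We derive the advantage for uniformly random inputs to the Transformer of [1], follow it through training, and locate the depth at which its sign changes. Harm from hard examples is observed empirically in [5]. The loss of solvable prompts highlighted in [6] is caused by sampling, whereas ours occurs under exact gradients.

**Local statistics and random trees.** Local correlations with the label are known to aid supervised learning [8], and degree statistics give shortcuts for connectivity on random graphs [7]. Here the correlation strengthens the traversal parameter $\alpha$, while the degree-sensitive parameter $\gamma$ stays near zero.

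The local limit of uniform trees [9], size-biasing [10], and conditioning a branching population on its total size [11] are classical tools. Our proof adds a first-order correction to the local limit and a monotonicity theorem for that correction.

## Appendix B: Proof of Theorems 1 and 2

Put $\rho=1/k+k/n$, so that $|\sigma|\le\rho$ and $\rho^2\ge4/n$. For $\alpha>0$, define $z$ and the *horizon* $h$ by
$$z=e^{-1/h}=\frac{e^\alpha-1}{e^\alpha-1+2n}.$$
Fix $h_*>0$ with $e^{-1/h_*}=\min(p_0,\varepsilon)/2$. We always take $h_*\le h\le\sqrt n$. In this range, $d\log h/d\alpha=h(1-z)e^\alpha/(e^\alpha-1)$ lies between two positive constants. Constants $c,C>0$ may change from line to line.

### B.1 The Reward as a Ratio

Write $p(v)$ for the parent of $v$. The logits are
$$o_v(y)=\gamma\deg y+(\alpha-\gamma)\mathbb 1\{y=p(v)\}+(\beta-\gamma)\mathbb 1\{p(y)=v\}.$$
Define
$$w_y=e^{\gamma\deg y},\quad W=\sum_yw_y,\quad f_v=(e^{\alpha-\gamma}-1)w_{p(v)},\quad b_y=(e^{\beta-\gamma}-1)w_y .$$
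Starting from the leaves, define for non-root vertices
$$r_v=\frac1{1+W_v/f_v},\qquad W_v=W+\sum_{y:\,p(y)=v}b_y(1-r_y).$$
Let $u=1$ at the roots and $u(v)=r_vu(p(v))$ elsewhere. Put $F^\pm=\sum_{y\in T^\pm}w_yu(y)$ and $F=F^++F^-$.

**Lemma 1.** *Whenever these quantities are defined and $F\neq 0$, the expected reward on a given input is*
$$u(v_0)+(1-u(v_0))\,F^+/F .\tag{2}$$

*Proof.* Adding a self-loop of weight $w_v$ does not change absorption probabilities. The probability $P(v)$ of ending at the root of $T^+$ is therefore the unique solution, with root values $1$ and $0$, of
$$\Big(W+f_v+\sum_{p(y)=v}b_y\Big)P(v)=f_vP(p(v))+\sum_{p(y)=v}b_yP(y)+\sum_yw_yP(y).$$
By construction, $u$ solves this equation without its last sum. Take $P=(F^++F^-u)/F$ on $T^+$ and $P=(F^+-F^+u)/F$ on $T^-$. This has the required root values and satisfies $\sum_yw_yP(y)=WF^+/F$, so it is the solution. ∎

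Until B.5 we take $\beta=\gamma=0$. If $Z_j^\pm$ counts the vertices of $T^\pm$ at depth $j$, then $F^\pm=\sum_jz^jZ^\pm_j$. The expected reward is
$$\mathcal R_0(h)=z^k+(1-z^k)q(h),\qquad q(h)=\mathbb E[F^+/F].\tag{3}$$

### B.2 Preliminaries on Random Trees

Up to labels, $T^+$ and $T^-$ are independent, and $T^-$ is uniform. Deleting the edges of the path from $v_0$ to the root turns $T^+$ into a uniform forest with $\kappa=k+1$ roots.

Forests on $m$ labelled vertices with $r<m$ specified roots satisfy Cayley's formula [12]:
$$\sum_{\text{forests}}\prod_vx_v^{\#\text{children of }v}=\Big(\sum_{v\text{ root}}x_v\Big)\Big(\sum_vx_v\Big)^{m-r-1}.$$
In particular there are $rm^{m-r-1}$ of them. Deleting the path to a marked vertex shows that a uniform such forest has
$$\mathbb E[\#\text{vertices at depth }d]=(r+d)(m-r)_d/m^d .\tag{4}$$
The case $d=1$ gives the identity in the introduction.

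The generating function also shows that each degree in $G$ is stochastically at most $3+\mathrm{Bin}(n,1/n)$. Hence the maximum degree $\Delta$ satisfies
$$\Pr(\Delta\ge d)\le 2n/(d-3)! .\tag{5}$$

By (4), each of the $\kappa$ roots has on average at most $1+d/\kappa$ descendants at distance $d$. Only $\min(j+1,\kappa)$ of these roots contribute to level $j$ of $T^+$. Thus
$$\mathbb EZ_j^+\le2j+1,\qquad \mathbb EZ_j^-\le j+1.\tag{6}$$

Let $\mathsf K$ be the law of the chain $Z_0=1$, $Z_{j+1}=1+\mathrm{Poi}(Z_j)$. It gives the level sizes of Kesten's size-biased tree [10]. With $Y=\sum_{j<H}Z_j$,
$$\mathsf K(Z_0,\dots,Z_H)=Z_He^{-Y}\prod_{j=1}^H\frac{Z_{j-1}^{Z_j}}{Z_j!}.$$
So $\mathbb E_{\mathsf K}[1/Z_j]$ is the probability that a critical Poisson branching process survives $j$ generations, which is $O(1/j)$ by Kolmogorov's estimate [10]. The arithmetic–harmonic mean inequality gives
$$\mathbb E_{\mathsf K}\Big[1\Big/\sum_{j\in B}Z_j\Big]\le C/M^2\qquad\text{for }B=(M,2M]\text{ or }B=(3M,4M].\tag{7}$$

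**Lemma 2** (First-order correction). *Let $\nu^\pm$ be the law of $(Z^\pm_0,\dots,Z^\pm_H)$, where $H\ge1$, and let $U=Z_H-H-1$. Then $\|\nu^--\mathsf K\|_1\le CH^2/n$. If $\rho H\le1$, then also*
$$\|\nu^+-(1+\sigma U)\mathsf K\|_1\le C\rho^2H^2 .$$
*Given the level sizes, the shapes of the two trees up to level $H\le k$ have the same law.*

*Proof.* Put $m=n-Y$ and $Z=Z_H$. The number of ways to build levels $0,\dots,H$ with given positive sizes is
$$\frac{n!}{(m-Z)!}\prod_{j=1}^H\frac{Z_{j-1}^{Z_j}}{Z_j!}.$$
Each has $Zm^{m-Z-1}$ completions. For $H\le k$, (4) counts the completions with a marked vertex at depth $k$. Both counts depend only on the level sizes, which proves the last assertion.

Let $\pi(m,r)=e^{-m}m^{m-r}/(m-r)!=\pi(m,0)\prod_{i<r}(1-i/m)$. Dividing by the total counts gives
$$\frac{\nu^-}{\mathsf K}=\frac nm\,\frac{\pi(m,Z)}{\pi(n,0)},\qquad
\frac{\nu^+}{\mathsf K}=\Big(1+\frac U\kappa\Big)\frac nm\,\frac{\pi(m,\kappa+U)}{\pi(n,\kappa)}.\tag{8}$$

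Let $Q=Y+U^2+Z^2$. Under $\mathsf K$ we have $\mathbb EU=0$ and $\mathbb EU^2=\mathbb EY=H(H+1)/2$, so $\mathbb EQ\le CH^2$. Consider the event $E$ that all level sizes are positive and $\rho^2Q\le c$, for a small absolute constant $c$. On $E$, the logarithm of the second ratio in (8) has four contributions:

- The factor $1+U/\kappa$ gives $U/k+O(\rho^2Q)$.
- The factor $(n/m)\pi(m,0)/\pi(n,0)$ gives $O(Y/n)$, by Stirling's formula.
- The product $\prod_{i<\kappa}(1-i/m)/(1-i/n)$ gives $O(k^2Y/n^2)$.
- The $|U|$ extra or missing factors $1-i/m$, all with $|i-k|\le|U|$, give $-Uk/n+O(\rho^2Q)$.

Hence $\nu^+/\mathsf K=1+\sigma U+O(\rho^2Q)$ on $E$. Off $E$ we have $1+|\sigma U|\le C\rho^2Q$ almost surely under $\mathsf K$. So $(1+\sigma U)\mathsf K$ has absolute mass $O(\rho^2H^2)$ there. Both measures have total mass one, so $\nu^+(E^c)=O(\rho^2H^2)$ as well. This proves the bound for $\nu^+$.

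For $\nu^-$, the first ratio in (8) is $1+O(Q/n)$ when $Q\le cn$, and the same argument applies. ∎

Given the input, draw a vertex with probability proportional to $z^{\text{depth}}$. Let $J$ be its depth and $I$ the indicator that it lies in $T^+$. Differentiating $q$ gives
$$h\,\partial_hq=h^{-1}\,\mathbb E\big[\mathrm{Cov}(J,I\mid G,v_0)\big].\tag{9}$$

**Lemma 3** (Locality). *For every $k\in[n-1]$ and $j\ge0$, $\Pr(J\ge j)\le Ce^{-j/(4h)}$.*

*Proof.* Let $M=\lceil h\rceil$, so that $F^-\ge c\sum_{i\le2M}Z_i^-$. If this sum exceeds $n/2$, then $1/F^-\le C/n\le C/h^2$. Otherwise $T^-$ reaches level $2M$, and the first ratio in (8) with $H=2M$ is at most $C$. By (7), $\mathbb E[1/F^-]\le C/h^2$.

Let $L=\sum_{i\ge j}z^i(Z_i^++Z_i^-)$. By (6), $\mathbb EL\le Ch^2z^{j/2}$. Since $L\le F$,
$$\Pr(J\ge j)=\mathbb E[L/F]\le\mathbb E\sqrt{L/F^-}\le\sqrt{\mathbb EL\cdot\mathbb E[1/F^-]}\le Cz^{j/4}.\qquad∎$$

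### B.3 The Gradient Has the Sign of σ

**Lemma 4.** *If $\xi=\rho h$ is below a sufficiently small constant, then*
$$\operatorname{sgn}(\sigma)\,h\,\partial_h\mathcal R_0\ \ge\ c|\sigma|h-C\xi^2\log^3(1/\xi).$$

*Proof.* **Step 1: Expansion.** Take $H=\lceil8h\log(1/\xi)\rceil$ and $M=\lceil h\rceil$. For small $\xi$, we have $\rho H\le1$ and $H\ge4M$.

Let $\mathrm{Cov}_H$ denote covariance conditioned on the input and on $J\le H$. Using it in (9) changes the result by at most $3h^{-1}\mathbb E[J;J>H]$. By Lemma 3, this is $O(\xi^2\log(1/\xi))$.

Since $|\mathrm{Cov}_H(J,I)|\le H$, Lemma 2 lets us replace $\nu^+\otimes\nu^-$ by $(1+\sigma U^+)\,\mathsf K\otimes\mathsf K$. The cost is $O(\rho^2H^3/h)=O(\xi^2\log^3(1/\xi))$.

Put $S_j=Z_j^++Z_j^-$, $D_j=Z_j^+-Z_j^-$ and $x_j=D_j/S_j$. Then $\mathrm{Cov}_H(J,I)=\frac12\mathrm{Cov}_H(J,x_J)$, which changes sign when the trees are swapped. Also, $U^+-D_H/2$ is invariant under the swap. Therefore
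$$h\,\partial_hq=\sigma g+O(\xi^2\log^3(1/\xi)),\qquad g=\frac1{4h}\,\mathbb E_{\mathsf K\otimes\mathsf K}\big[D_H\,\mathrm{Cov}_H(J,x_J)\big].$$

By (3), $h\,\partial_h\mathcal R_0=(k/h)e^{-k/h}(1-q)+(1-z^k)\,h\,\partial_hq$. Since $k/h\ge1/\xi$, the first term is $O(\xi^2)$ and $1-z^k\ge1/2$. It remains to prove $g\ge ch$.

**Step 2: Monotonicity given the total level sizes.** Under $\mathsf K\otimes\mathsf K$, the sequence $S$ is a Markov chain with $S_{j+1}=2+\mathrm{Poi}(S_j)$, whatever the split between the trees. Condition on all of $S=(S_0,\dots,S_H)$. Given the earlier splits, $D_{j+1}$ is then a sum of $N=S_{j+1}-2$ independent signs of mean $x_j$.

Writing $\tau_j=1-2/S_j$ and $\omega_j=\mathbb E[x_j^2\mid S]$, we obtain
$$\mathbb E[x_{j+1}\mid S,x_0,\dots,x_j]=\tau_{j+1}x_j,\qquad \omega_{j+1}=\frac{N+N(N-1)\omega_j}{(N+2)^2}.$$
Since $\omega_0=0$ and $N+N(N-1)/5\le(N+2)^2/5$, induction gives $\omega_j\le1/5$. Hence
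$$\omega_{j+1}-\tau_{j+1}\omega_j=\frac{N(1-3\omega_j)}{(N+2)^2}\ge\frac25\,\frac{\tau_{j+1}}{S_{j+1}}.$$

Define $a_j=\mathbb E[D_Hx_j\mid S]=S_H\,\omega_j\prod_{i=j+1}^H\tau_i$. The last inequality yields
$$a_{j+1}-a_j\ge\frac25\,\frac{S_j}{S_{j+1}}\,\Lambda_j\ge0,\qquad \Lambda_j=\prod_{i=j+1}^H\frac{S_i-2}{S_{i-1}}.\tag{10}$$
The weights $p_i=z^iS_i/\sum_{j\le H}z^jS_j$ depend only on $S$. Therefore
$$4hg=\mathbb E\sum_{i<i'\le H}p_ip_{i'}(i'-i)(a_{i'}-a_i),$$
and every summand is nonnegative.

**Step 3: Size of the drift.** Keep only $i\in(M,2M]$ and $i'\in(3M,4M]$. Let $P_1$ and $P_2$ be the total weights of these blocks. By (10),
$$4hg\ge\frac{2M}5\sum_{j=2M}^{3M-1}\mathbb E\Big[\Lambda_j\frac{S_j}{S_{j+1}}P_1P_2\Big].$$
A size-biased Poisson variable is one plus a Poisson variable. So $\Lambda_j$ is the density of the law under which $S_i=3+\mathrm{Poi}(S_{i-1})$ for $i>j$.

Under that law, $\mathbb E[S_{j+1}/S_j]\le5/2$ and $\mathbb E\sum_iz^iS_i\le Ch^2$. Moreover, $S$ stochastically dominates a chain with law $\mathsf K$, so (7) applies to both blocks. By Markov's inequality, with probability at least $1/2$ we have both $S_j/S_{j+1}\ge c$ and $P_1,P_2\ge c$. Thus $4hg\ge cM^2$, as required. ∎

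### B.4 The Horizon Overtakes the Training Depth

**Lemma 5.** *Suppose $k\to\infty$ and $k=o(\sqrt n)$. For every compact interval in $(0,\infty)$ there is $c>0$ such that, for large $n$, $h\,\partial_h\mathcal R_0\ge c$ whenever $x=k/h$ lies in that interval.*

*Proof.* Let $\psi_n(x)=1-q(k/x)$, so that $1-\mathcal R_0=(1-e^{-x})\psi_n(x)$.

**Step 1: The limit.** We use the functional limit theorem for critical branching with immigration [13]. Under $\mathsf K$, the process $Z_{\lfloor ht\rfloor}/h$ converges weakly, as $h\to\infty$, to the solution of $dX=dt+\sqrt X\,dB$ with $X_0=0$. This diffusion is $|\mathbf B_t|^2/4$ for a four-dimensional Brownian motion $\mathbf B$.

By Lemma 2, the same convergence holds for $T^-$ when $h=o(\sqrt n)$. Using (6) for the tail of the sum,
$$(F^-/h^2,\ Z_k^-/k)\Rightarrow(\Gamma,\ X_x/x),\qquad \Gamma=\int_0^\infty e^{-t}X_t\,dt .$$

The law of $T^+$ is that of $T^-$ biased by $Z_k/\mathbb EZ_k$, and $\mathbb EZ_k^-\sim k$ by (4). These densities and their limit are nonnegative with mean one, so they are uniformly integrable. With $\tilde\Gamma$ an independent copy of $\Gamma$,
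$$\psi_n(x)\to\psi(x)=\mathbb E\Big[\frac{X_x}x\,\frac{\tilde\Gamma}{\Gamma+\tilde\Gamma}\Big].$$
Differentiating the finite ratio twice gives $|\psi_n''|\le C\,\mathbb E[J^2]/k^2$. This is locally uniformly bounded by Lemma 3. Hence $\psi_n\to\psi$ and $\psi_n'\to\psi'$ locally uniformly.

**Step 2: A formula for $\psi$.** We use the Cameron–Martin calculation [14]. For $\lambda>0$, let
$$f(t)=\sum_{j\ge0}\frac{(\lambda e^{-t}/2)^j}{(j!)^2},\qquad m_\lambda(t)=-\frac{f'(t)}{f(t)} .$$
Then $f''=\frac\lambda2e^{-t}f$ and $f(\infty)=1$. Comparing coefficients gives $0\le m_\lambda(t)\le\frac\lambda2e^{-t}$. Also, $m_\lambda(t)$ increases with $\lambda$, because it is the mean of $j$ under the weights in the series.

By Itô's formula, the stochastic exponential of $-\int m_\lambda\mathbf B\cdot d\mathbf B$ is bounded and converges to $f(0)^2e^{-\lambda\Gamma}$. Thus $\varphi(\lambda):=\mathbb Ee^{-\lambda\Gamma}=f(0)^{-2}$. Under the law tilted by $e^{-\lambda\Gamma}$, the process $\mathbf B$ has drift $-m_\lambda\mathbf B$. The tilted mean of $X_x/x$ is therefore
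$$G_\lambda(x)=\frac1x\int_0^x\exp\Big(-2\int_t^xm_\lambda\Big)dt\in(0,1].$$

Writing $1/(\Gamma+\tilde\Gamma)=\int_0^\infty e^{-\lambda(\Gamma+\tilde\Gamma)}d\lambda$ gives
$$\psi(x)=\tfrac12\int G_\lambda(x)\,\mu(d\lambda),\qquad \mu=-d(\varphi^2).$$
The probability measure $\mu$ has mean $\int_0^\infty\varphi^2\,d\lambda\le\int_0^\infty(1+\lambda/2)^{-4}d\lambda=2/3$.

**Step 3: Monotonicity.** We have
$$\partial_xG_\lambda=(1-G_\lambda)/x-2m_\lambda(x)G_\lambda\ge-\lambda e^{-x}G_\lambda .$$
Since $G_\lambda$ decreases with $\lambda$, Chebyshev's association inequality gives $\int\lambda G_\lambda\,d\mu\le\frac23\int G_\lambda\,d\mu$. Hence $\psi'\ge-\frac23e^{-x}\psi$, and
$$\frac d{dx}\big[(1-e^{-x})\psi(x)\big]\ge\tfrac13e^{-x}\psi(x)>0 .$$
The lemma follows because $h\,\partial_h\mathcal R_0=x\,\partial_x(1-\mathcal R_0)$. ∎

### B.5 The Other Two Parameters Are Negligible

**Lemma 6.** *For every $k\in[n-1]$, $|\beta|\le2$ and $|\gamma|\le n^{-1/2}$,*
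$$|\partial_\alpha\mathcal R-\partial_\alpha\mathcal R_0|\le\frac{C\ell^8\rho h}{\sqrt n},\qquad|\partial_\beta\mathcal R|\le\frac{C\ell^5\rho h}{\sqrt n},\qquad|\partial_\gamma\mathcal R|\le C\ell^5\rho h .$$

*Proof.* **Step 1: Large degrees.** Since $e^\alpha\le Cn^{3/2}$, each step reaches a root with probability at least $cn^{-3/2}e^{-2\Delta/\sqrt n}$. Each derivative of a one-step log-probability is at most $\Delta$ in absolute value. The score-function identity therefore bounds each derivative of the reward on a given input by $n^3e^\Delta$. By (5), inputs with $\Delta>\ell$ contribute $n^{-\omega(1)}$.

**Step 2: Analytic continuation.** Fix an input with $\Delta\le\ell$, and keep $h$ and $z$ at their given real values. Consider (2) on the complex polydisc
$$\Omega=\{|\alpha'-\alpha|\le\ell^{-3},\ |\beta'|\le3,\ |\gamma'|\le2n^{-1/2}\}.$$
There $w_y=1+O(\ell/\sqrt n)$, $b_y=O(1)$ and $W=\bar W+O(\ell^2)$. Here $\bar W=2n+\gamma'(4n-4)$ does not depend on the input.

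Induction from the leaves gives $|r_v|\le1$ together with
$$W_v=\bar W+O(\ell^2),\qquad \frac{W_v}{f_v}=(e^{1/h}-1)(1+O(\ell^{-3})),\qquad -\log r_v=\frac{1+O(\ell^{-3})}h .$$
A small relative change $\eta$ in $W_v/f_v$ changes $\log r_v$ by $O(\eta/h)$.

Take $H=\lceil h\ell^2\rceil$. At depths $j\ge H$ we have $|u|\le e^{-\ell^2/2}$. At depths $j<H$ we have $w_yu(y)=z^j(1+O(1/\ell))$. Thus $|F|$ is comparable to the sum of the moduli of its terms, and (2) is holomorphic on $\Omega$. Moreover, relative changes of size $\eta\le\ell^{-3}$ in all the $W_v/f_v$ and $w_y$ change (2) by $O(\ell^2\eta)+n^{-\omega(1)}$.

**Step 3: Cancellation between the trees.** Define $\tilde R(\alpha',\gamma')$ from (2) by replacing every $W_v$ with $\bar W$ and setting $u=0$ at depths at least $H$. By Step 2, it differs from (2) by $O(\ell^4/n)$. Also by Step 2,
$$\Psi:=\tilde R(\alpha',\gamma')-\tilde R(\alpha',0)=O(\ell^3/\sqrt n).$$
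This bound uses only that vertices of depth below $H$ have degree at most $\ell$. Define $\Psi$ in this way on all such inputs, and as zero on the others.

If $\rho H\le1$, then $H\le k$. In that case $\Psi$ depends only on levels $0,\dots,H$, and it changes sign when the trees are swapped. By Lemma 2, the law of these levels is within $O(\rho H)$ in total variation of a swap-invariant law. Hence $|\mathbb E\Psi|\le C\rho H\ell^3/\sqrt n$. If $\rho H>1$, the same bound is immediate.

Now take the difference between (2) at $(\alpha',\beta',\gamma')$ and at $(\alpha',0,0)$. Its expectation over the event $\Delta\le\ell$ is holomorphic on $\Omega$. It is bounded by
$$C\ell^4/n+C\rho H\ell^3/\sqrt n\le C\ell^5\rho h/\sqrt n .$$
Cauchy's estimates with radii $\ell^{-3}$, $1$ and $n^{-1/2}$ give the three bounds. ∎

### B.6 Convergence Rate

Let $\delta=|\sigma|/\rho=|n-k^2|/(n+k^2)$. In both theorems, $\delta\ge\ell^{10}/(3\sqrt n)$.

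Suppose that on an interval of horizons in $[h_*,\sqrt n]$ containing the initial horizon,
$$\operatorname{sgn}(\sigma)\,h\,\partial_h\mathcal R_0\ge c|\sigma|h .\tag{11}$$
As long as $h$ is in this interval, $|\beta|\le2$ and $|\gamma|\le n^{-1/2}$, Lemma 6 and (1) give
$$\operatorname{sgn}(\sigma)\frac{d\log h}{ds}\ge c|\sigma|h,\qquad\Big|\frac{d\beta}{d\alpha}\Big|\le C\ell^{-5},\qquad\Big|\frac{d\gamma}{d\alpha}\Big|\le\frac{C\ell^{-5}}{\sqrt n}.$$
The total change in $\alpha$ is $O(\ell)$, so $\beta$ and $\gamma$ cannot reach their boundaries. The first inequality says that $1/h$ moves monotonically at speed at least $c|\sigma|$. Hence $h$ reaches the upper endpoint of the interval if $\sigma>0$, and the lower endpoint if $\sigma<0$. It does so by time $s=O(1/|\sigma|)$, that is, $t=O(n^2/|\sigma|)$.

Throughout this period, all $w_y$ are $1+o(1)$ on tame inputs. The odds of a forward step are therefore $(1+o(1))e^\alpha/(2n)$. Uniformly over tame inputs and their non-root vertices,
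$$p_{\rm fwd}=(1+o(1))e^{-1/h},\qquad 1-p_{\rm fwd}\le(1+o(1))/h .\tag{12}$$

It remains to verify (11) on suitable intervals. By Lemma 4, it holds whenever $\xi=\rho h$ is small and
$$\xi\log^3(1/\xi)\le c\delta .\tag{13}$$

Condition (13) holds on any fixed bounded interval of horizons. If $\delta\ge1/2$, it suffices that $\rho$ be small, which follows by taking $K$ large or $c_0$ small. If $\delta<1/2$, then $\rho=O(n^{-1/2})$, and the left side of (13) is $O(\ell^3/\sqrt n)=o(\delta)$.

*Proof of Theorem 1.* For (a), use a fixed interval whose upper endpoint is at least $2/\varepsilon$, and apply (12).

For (b), we have $\delta\ge\varepsilon/2$ and $\sigma\ge\varepsilon/k$. So (13) holds up to $h=\eta/\rho\ge\eta k/2$, for a constant $\eta>0$. For $K$ large, this exceeds the initial horizon. Now apply (12).

For (c), Lemma 5 gives $h\,\partial_h\mathcal R_0\ge c$ on $[\eta k/2,\,2k/\varepsilon]$. There $\sigma h\le2/\varepsilon$, so (11) extends to $h=2k/\varepsilon$. Apply (12), and take a union bound over the $k$ steps. ∎

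*Proof of Theorem 2.* Use the interval from $h_*$ to the initial horizon, and apply (12).

For the mixture, (3), (9) and Lemma 3 give $|h\,\partial_h\mathcal R_0|\le C$ at every depth $k'$. Replacing a fraction at most $c_1|\sigma|$ of the data thus preserves (11) when $c_1$ is small. The added depths satisfy $1/k'+k'/n\le2$ and have total mass at most $\rho$. So the bounds of Lemma 6 hold for the mixture too, and the same argument applies. ∎

## Appendix C: Proof of Proposition 1

Work in the region where each parameter is within $1/n$ of its initial value. There all $w_y$ lie in $[e^{-2},e^2]$.

(i) Every forward probability is at most a constant $\bar p<1$. The reward on an input is a product of $k$ such probabilities. Its $\alpha$- and $\beta$-derivatives are at most $k\bar p^k$ in absolute value, and its $\gamma$-derivative is at most $nk\bar p^k$.

(ii) Following [1], call a step a long jump if it changes the depth by at least two. Each step is a long jump with probability at least a constant $c>0$. The two targets at any such depth have equal logits, so the expected reward after a long jump is $1/2$. Thus
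$$\mathcal R-\tfrac12=\mathbb E\big[(\text{reward}-\tfrac12)\,\mathbb 1\{\text{no long jump}\}\big].$$
A rollout without a long jump has length at least $k$, and one-step scores are bounded on chains. The score-function identity bounds every derivative by $C\sum_{j\ge k}j(1-c)^j$.

In both cases, (1) bounds the speed of each parameter in the original time $t$ by $Ce^{-c'k}/n^2$, for a constant $c'>0$. Leaving the region therefore takes time at least $ne^{c'k}/C$. ∎
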